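# Single Descent: Monotonicity and Optimality of Empirical Bayes Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hodgkinson et al. (2023) found that the marginal likelihood and the test error of a Gaussian process respond differently to the input dimension. With tuned regularization the former improves monotonically, while the latter can exhibit double descent. Their monotonicity theorem concerns labels that are pure noise. We prove that the disagreement disappears when the marginal likelihood is maximized over the temperature and over all isotropic kernels, subject to a cap on the signal-to-noise ratio. The inputs are spherical, the labels are noisy, and the target function is arbitrary. Up to vanishing errors, free energy and test error both *decrease* as real covariates are revealed in a random basis, and neither can be lowered by synthetic covariates. The reason is that the fitted process attains, with leading constant one, the test error of the best isotropic linear predictor designed with full knowledge of the target. Its predictive variance matches that error. The bounds are non-asymptotic and cover every dimension above a fixed power of $\log n$.

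## 1 Introduction

The hyperparameters of a Gaussian process (GP) are usually chosen by maximizing the marginal likelihood, a procedure called *empirical Bayes* (Rasmussen & Williams, 2006). Its standard justification assumes that the target was drawn from one of the priors under consideration. For a fixed target, it is less clear that a larger marginal likelihood brings better predictions or reliable error bars.

Hodgkinson et al. (2023) examined this question as the input dimension $d$ grows in proportion to the sample size $n$. They proved that, at a fixed cold temperature, the optimally regularized free energy decreases in $d$. Predictive losses could still show double descent, and in their experiments the marginal likelihood improved when columns of noise were appended to the inputs. In their theorem, however, the labels are independent of the inputs, and every kernel is effectively linear. It therefore does not tell us what empirical Bayes does when there is a nonlinear signal to learn.

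We answer this question for spherical inputs, letting the marginal likelihood choose the temperature and the entire isotropic kernel. Up to explicit vanishing errors, Theorems 1 and 2 give the following (see also Table 1).

- ***Monotonicity:*** *Free energy and test error both improve with more data, and with more real covariates revealed in a random basis. Neither improves with synthetic covariates.*
- ***Optimality:*** *For each individual target, empirical Bayes predicts as well as the best isotropic linear method. The excess test error of a model is at most a constant times its excess mean free energy.*
- ***Calibration:*** *The mean predictive variance equals the test error.*

| Metric | Real covariates | Synthetic covariates | More data |
|---|---|---|---|
| Mean free energy | Non-increasing | Non-decreasing | Non-increasing |
| Test error | Non-increasing | Non-decreasing | Non-increasing |
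| Mean predictive variance | Tracks test error | Tracks test error | Tracks test error |

*Table 1. Error curves when the kernel and the temperature are both learned.*

No smoothness is required of the target, and the noise may be non-Gaussian and heteroscedastic. The results include the critical scalings $n\asymp d^\ell$, where fixed kernels can show multiple descent.

## 2 Background

### 2.1 Gaussian Processes

Let $(X_i,Y_i)_{i\le n}$ be iid copies of $(X,Y)$, and write $y=(Y_i)_{i\le n}$. A model $\theta=(\gamma,k)$ has Gaussian noise of variance $\gamma>0$, the *temperature*, and the prior $\mathcal{GP}(0,\gamma k)$. The regularization parameter is thus absorbed into $k$.

Put $K=(k(X_i,X_j))_{ij}$, $Q=(I+K)^{-1}$ and $k_x=(k(X_i,x))_i$. The predictive law of a label at $x$ is $\mathcal N(\bar f(x),\gamma v(x))$, where
$$\bar f(x)=k_x^\top Qy,\qquad v(x)=1+k(x,x)-k_x^\top Qk_x .$$
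The **test error** and the **mean predictive variance** are
$$R(\theta)=\mathbb E_{X,Y}(Y-\bar f(X))^2,\qquad V(\theta)=\gamma\,\mathbb E_X v(X).$$
Both are conditional on the training set. A label sampled from the predictive law has expected squared loss $R+V$.

### 2.2 Isotropic Kernels

Let $P_\ell$ be the Gegenbauer polynomial of degree $\ell$ for the sphere $\mathbb S^{d-1}$, with $P_\ell(1)=1$. Let $N_\ell$ be the dimension of the space of spherical harmonics of degree $\ell$. By Schoenberg (1942), the continuous rotation-invariant kernels with $k(x,x)\le B$ form the class
$$\mathcal K=\Big\{k(x,x')=\sum_{\ell\ge0}c_\ell P_\ell(x^\top x') :\ c_\ell\ge0,\ \sum_\ell c_\ell\le B\Big\}.$$
Up to amplitude, it contains the Gaussian and Matérn kernels of every bandwidth, the polynomial kernels, and the neural tangent kernels of fully connected networks. The number $B\ge2$ caps the prior signal-to-noise ratio, as a numerical jitter does in practice.

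### 2.3 Marginal Likelihood

The **Bayes free energy**, or negative log marginal likelihood, is
$$\mathcal F_n(\theta)=\tfrac1{2\gamma}y^\top Qy+\tfrac12\log\det(I+K)+\tfrac n2\log(2\pi\gamma).$$
All infima over $\theta$ are taken over $(0,\infty)\times\mathcal K$. The **excess mean free energy** is
$$\Delta(\theta)=n^{-1}\big(\mathcal F_n(\theta)-\inf\mathcal F_n\big).$$
An **empirical Bayes fit** is any $\hat\theta$ with $\Delta(\hat\theta)\le n^{-1/2}$. No penalty or sample splitting is used.

## 3 Related Work

**Double Descent and Monotonicity.** Suitable regularization can remove double descent (Belkin et al., 2019). Nakkiran et al. (2021) proved this for isotropic linear regression, including a random projection model on which our ordering of covariates is based. Simon et al. (2024) obtained related conclusions for a closed-form risk estimate in random feature models. In these results the ridge is tuned to the test error. Held-out validation can also enforce monotonicity (Patil et al., 2022). Our estimator sees only the marginal likelihood of the training set.

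**Learning Curves for Kernels.** Xiao et al. (2022) derived exact curves for fixed inner product kernels when $n\asymp d^\ell$. Misiakiewicz & Saeed (2024) gave non-asymptotic versions, and showed that generalized cross-validation finds the best ridge for a *fixed* kernel. Their bounds are multiplicative and allow zero ridge, unlike ours; on the sphere their relative error is at best of order $d^{-1/2}$. Lu et al. (2024) found sharp minimax constants over smoothness classes. Our benchmark is specific to each target.

**Empirical Bayes under Misspecification.** Marginal likelihood can be inferior to cross-validation when the prior is wrong (Wahba, 1985; Bachoc, 2018; Lotfi et al., 2022), and its variances can be biased (Rivera, 2026). On the positive side, Clarté et al. (2023) found good calibration in a solvable classification model. Dicker & Erdogdu (2016) used rotation invariance to justify a random-effects likelihood for a fixed *linear* target. Our Lemma 1 is the nonlinear form of their device.

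The closest precursor is Sollich (2005). Using an approximate theory with a GP teacher, he predicted that evidence maximization becomes Bayes optimal in high dimensions if the hyperparameters are flexible enough. Theorem 2 proves such a statement for every fixed target, with rates, and over an infinite-dimensional class of kernels.

## 4 Monotonicity in Free Energy and Test Error

**Assumption.** *The input $X$ is uniform on a unit sphere, $\mathbb E e^{Y^2/4}\le2$, and $\mathbb E\operatorname{Var}(Y\mid X)\ge3/B$.*

The second condition is a normalization of sub-Gaussian labels, and implies $\mathbb EY^2\le3$. Throughout, $C$ is a sufficiently large absolute constant. For $n,d\ge3$, our errors are measured by
$$\varepsilon=\frac{B^C(\log n)^{Cm}}{\sqrt n},\qquad m=1+\frac{\log n}{\log d}.\tag{1}$$
For fixed $B$, this is $n^{-1/2}$ up to logarithms whenever $d$ is at least a fixed positive power of $n$. As soon as $d\ge(\log n)^{4C}$, it is at most $(B\log n)^Cn^{-1/4}$.

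To vary the dimension within one prediction task, suppose that $X\in\mathbb S^{D-1}$. Draw one Haar-distributed matrix $U\in O(D)$. Independently for each observation, draw a chi variable $\chi$ with $D$ degrees of freedom and standard normal variables $\xi_1,\xi_2,\dots$. Set
$$Z=(\chi UX,\ \xi_1,\xi_2,\dots),\qquad X^{(d)}=Z_{1:d}/|Z_{1:d}|.$$
Given $U$, the coordinates of $Z$ are iid standard normal. The first $D$ are *real* covariates and the rest are *synthetic*. The model with $d$ covariates is trained and tested on copies of $(X^{(d)},Y)$.

**Theorem 1 (Single Descent).** *Let the Assumption hold in dimension $D\ge3$. There are deterministic curves $\mathsf F(n,d)$ and $\mathsf R(n,d)$, defined for $n,d\ge3$ and depending only on the law of $(X,Y)$, with the following properties.*

*(a) Both curves are **non-increasing** in $d$ for $d\le D$, **non-decreasing** in $d$ for $d\ge D$, and **non-increasing** in $n$.*

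*(b) If $\varepsilon\le1$, then with probability at least $1-4n^{-10}$ over $U$ and the sample, every empirical Bayes fit with $d$ covariates satisfies*
$$\max\Big\{\big|\tfrac1n\mathcal F_n(\hat\theta)-\mathsf F(n,d)\big|,\ \big|R(\hat\theta)-\mathsf R(n,d)\big|,\ \big|V(\hat\theta)-\mathsf R(n,d)\big|^2\Big\}\le\varepsilon+\frac{CB^2\log^2n}{\sqrt D}.$$
*The last term can be omitted when $d\ge D$.*

The proof is in Appendix D. Part (a) is exact, so any rise in the fitted test error along the real covariates is at most the sum of the errors in (b) at its two ends.

**Discussion of assumptions.** Gaussian inputs become uniform on the sphere after whitening and normalization. Whitening determines a basis only up to rotation, and $U$ makes this choice without favouring any direction. Some condition of this kind is needed, since in a fixed basis the last coordinates could themselves be synthetic. The noise level need not be known, because $B$ may grow as a small power of $n$.

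The next result shows that tuning the regularization alone is not enough, and that some lower bound on the dimension is needed.

**Proposition 1.** *(a) Take standard Gaussian inputs, independent $\mathcal N(0,1)$ labels, a fixed temperature $\gamma<1$, and the prior covariance $\lambda^{-1}\exp(-|x-x'|^2/d)$. Let $g(c)$ be the infimum over $\lambda$ of the limit of $n^{-1}\mathbb E\mathcal F_n$ as $d/n\to c$. Then $g(c)>\frac12\log(2\pi e)$ for all $c$, while $g(c)\to\frac12\log(2\pi e)$ both as $c\to0$ and as $c\to\infty$.*

*(b) Let $d=2$, fix $B$, and let the labels be random signs independent of the uniform inputs. Almost surely, every empirical Bayes fit has $V(\hat\theta)=O(1/n)$ and $R(\hat\theta)\ge1$.*

The theorem of Hodgkinson et al. lets the shape of the kernel vary with $\lambda$. Their experiments suggested that this device could be dropped. By part (a), it cannot.

**Synthetic covariates.** If the labels are pure noise, both curves in Theorem 1 are flat. The improvement that noise columns bring to a cold model can be understood through their action as an extra ridge (Kobak et al., 2020): they supply variance that the fixed temperature leaves out. Theorem 1 shows that nothing remains to be gained once the kernel and the temperature are learned, whatever the target.

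## 5 Optimality of Empirical Bayes

We now fix the dimension $d$. An **isotropic linear rule** predicts $\sum_iw_iY_i$, where the weights are arbitrary measurable functions of the inner products among the training inputs and the test input. Examples include ridge regression, interpolation and early-stopped gradient descent with any isotropic kernel, as well as nearest neighbours.

Let $R_*$ be the least expected test error of such a rule, chosen with full knowledge of the law of $(X,Y)$. Let $F_*=\inf_\theta n^{-1}\mathbb E\mathcal F_n(\theta)$.

**Theorem 2 (Free Energy Controls Test Error).** *Let the Assumption hold in dimension $d$, and suppose that $\varepsilon\le1$. With probability at least $1-3n^{-10}$, the following hold simultaneously.*

*(a) We have $|n^{-1}\inf\mathcal F_n-F_*|\le\varepsilon$.*

*(b) Every model satisfies $R(\theta)\ge R_*-\varepsilon$.*

*(c) Every model with $\Delta(\theta)\le1$ satisfies*
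$$R(\theta)-R_*\le CB^3\Delta(\theta)+\varepsilon,\qquad |V(\theta)-R_*|^2\le CB^3\Delta(\theta)+\varepsilon .$$

By (b) and (c), no method of choosing a model from the class improves on empirical Bayes by more than a vanishing amount. This includes cross-validation, and even tuning on the test distribution.

The proof has three parts. First, conditionally on the inner products of the inputs, the labels have exactly the second moments of one model in the class. Second, a matrix inequality bounds the excess leave-one-out error by the excess expected free energy. The usual chain rule would control only an average of losses over all smaller sample sizes. Third, the relevant statistics concentrate uniformly over $\mathcal K$, although the labels are not drawn from a GP. High dimension enters here: all but a few degrees of the kernel behave like noise.

The optimal error has a closed form. Let $a_\ell$ be the squared $L^2$ norm of the degree-$\ell$ component of $f(x)=\mathbb E[Y\mid X=x]$.

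**Proposition 2 (Learning Curve).** *Under the conditions of Theorem 2, $|R_*-\rho|\le\varepsilon+CB^5m^{3/2}d^{-1/2}$, where $\rho$ is the unique positive solution of*
$$\rho=\mathbb EY^2-\sum_{\ell\ge0}\frac{na_\ell^2}{na_\ell+N_\ell\rho}.\tag{2}$$

Equation (2) is one of the approximations of Sollich (1999) for a *correctly specified* GP. By Theorem 2, it also describes empirical Bayes on a fixed, unknown target.

For example, take a linear target of variance $a>0$, and let $n,d,D$ grow proportionally. With $d$ covariates, $a_1$ tends to $a\min(1,d/D)$ and the other coefficients have vanishing sum. The sum in (2) becomes
$$\frac dD\cdot\frac{na^2}{na+D\rho}\quad\text{for }d\le D,\qquad\frac{na^2}{na+d\rho}\quad\text{for }d\ge D.$$
The limiting test error therefore decreases strictly up to $D$ and increases strictly afterwards.

## 6 Conclusion

For high-dimensional spherical inputs, maximizing the marginal likelihood over isotropic GPs also minimizes the test error, and the two metrics move in the same direction as covariates are added. This has three practical consequences.

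- **The temperature and the kernel should both be learned.** This removes double descent and calibrates the mean predictive variance, without a validation set.
- **Exact optimization is unnecessary.** For fixed $B$, any model within $o(n)$ of the least free energy is asymptotically optimal.
- **A substantial gain from synthetic covariates indicates incomplete tuning.**

Optimality here is relative to isotropic linear rules, and methods that learn features can do better on structured targets. Calibration concerns the mean squared error, and does not imply pointwise coverage. Anisotropic inputs and noiseless labels remain open.

## A Spherical Harmonics

**Conventions.** The notation $O(\cdot)$ hides absolute constants. We write $\tilde O(t)$ for a quantity bounded in modulus by $B^{C_0}(\log n)^{C_0m}t$, with $C_0$ absolute. None of these constants depends on $C$, which is chosen last so that every $\tilde O(n^{-1/2})$ term below is at most $\varepsilon$.

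In all quantitative statements we assume $\varepsilon\le1$. By (1), this forces $n\ge B^{2C}$ and $d\ge(\log n)^{2C}$. Put $L=\lceil160m\rceil$, so that $L=O(\log n)$ and $L\le d-2$. Let $\mathcal K_L\subset\mathcal K$ consist of the kernels of degree at most $L$.

We use standard facts about spherical harmonics (Müller, 1966). We also use hypercontractivity (Beckner, 1992): every polynomial $g$ of degree at most $L$ satisfies
$$\|g\|_q\le(q-1)^{L/2}\|g\|_2,\qquad q\ge2,\tag{3}$$
under the uniform law on the sphere.

Define $\gamma_*=\mathbb E\operatorname{Var}(Y\mid X)=\mathbb EY^2-\sum_\ell a_\ell$, $k_*=\gamma_*^{-1}\sum_\ell a_\ell P_\ell$, and $\theta_*=(\gamma_*,k_*)$. The Assumption gives $k_*\in\mathcal K$.

**Lemma 1 (Symmetrization).** *For a sample of any size, let $G=(X_i^\top X_j)_{ij}$ and $K_\ell=(P_\ell(G_{ij}))_{ij}$. Then*
$$\Sigma_*:=\mathbb E[yy^\top\mid G]=\gamma_*I+\sum_\ell a_\ell K_\ell .$$

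*Proof.* Rotating all inputs by an independent Haar matrix $O$ preserves their joint law and leaves $G$ unchanged. Schur orthogonality and the addition theorem give
$$\mathbb E_O f(Ox)f(Ox')=\sum_\ell a_\ell P_\ell(x^\top x').$$
Since $\mathbb E[Y_iY_j\mid X_1,X_2,\dots]=f(X_i)f(X_j)$ for $i\ne j$, this identifies the off-diagonal entries. Averaging $x\mapsto\mathbb E[Y^2\mid X=x]$ in the same way gives $\mathbb EY^2$ on the diagonal. ∎

For deterministic $\theta$, let $\bar F(\theta)$, $\bar R(\theta)$ and $\bar V(\theta)$ be the expectations of $n^{-1}\mathcal F_n(\theta)$, $R(\theta)$ and $V(\theta)$.

Apply Lemma 1 to $n+1$ points. An isotropic linear rule then has conditional error $z^\top\Sigma_*z$, with $z=(-w,1)$. This is minimized by the GP weights of $\theta_*$, so $R_*=\bar R(\theta_*)$.

Next write $\Sigma_\theta=\gamma(I+K)$, and let $\mathrm{KL}(\cdot\|\cdot)$ denote the divergence between centred Gaussian laws with the given covariances. Conditioning on $G$ gives
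$$F_*=\tfrac1{2n}\mathbb E\log\det(2\pi e\Sigma_*),\qquad\bar F(\theta)-F_*=\tfrac1n\mathbb E\,\mathrm{KL}(\Sigma_*\|\Sigma_\theta).\tag{4}$$

**Lemma 2 (High Degrees).** *Let $\omega(t)=\sup_{\ell>L}|P_\ell(t)|$. For every unit vector $x$, we have $\mathbb E\,\omega(X^\top x)\le2n^{-20}$.*

*Proof.* Laplace's formula states that $P_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,W)^\ell$, where $W$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. Hence $\omega(t)\le\mathbb E\min(1,t^2+W^2)^{L/2}$. A coordinate of a uniform point of $\mathbb S^{p-1}$ exceeds $s$ in modulus with probability at most $2e^{-ps^2/2}$. Taking $s=d^{-1/4}$ gives
$$\mathbb E\,\omega(X^\top x)\le(2/\sqrt d)^{L/2}+4e^{-\sqrt d/3}\le d^{-L/8}+n^{-20}\le2n^{-20}.\qquad∎$$

The **truncation** $\theta'=(\gamma',k')$ of a model $\theta$ moves its high degrees into the temperature:
$$s=1+\sum_{\ell>L}c_\ell,\qquad\gamma'=s\gamma,\qquad k'=s^{-1}\sum_{\ell\le L}c_\ell P_\ell\in\mathcal K_L.\tag{5}$$

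The matrices $\Sigma_*$ and $\Sigma'=\Sigma_{\theta_*'}$ have equal diagonals and dominate $(3/B)I$. Their other entries differ by at most $3\omega(G_{ij})$. Bounding the divergence by its symmetrized version,
$$\mathrm{KL}(\Sigma_*\|\Sigma')\le\tfrac12\operatorname{tr}\big[(\Sigma'^{-1}-\Sigma_*^{-1})(\Sigma_*-\Sigma')\big]\le B\sum_{i\ne j}\omega(G_{ij}).$$
By (4) and Lemma 2,
$$0\le\bar F(\theta_*')-F_*\le2Bn^{-19}.\tag{6}$$

## B Free Energy and Leave-One-Out Error

Let $\Sigma$ and $\Sigma_*$ be positive definite, with inverses $J$ and $J_*$. Under the model covariance $\Sigma$, the $i$th leave-one-out residual is $(Jy)_i/J_{ii}$, and its predicted variance is $v_i=1/J_{ii}$. If $\mathbb Eyy^\top=\Sigma_*$, its actual mean square is $e_i=v_i^2(J\Sigma_*J)_{ii}$. The least possible value is
$$v_i^*=1/(J_*)_{ii}=\min\{z^\top\Sigma_*z:z_i=1\},$$
so $e_i\ge v_i^*$.

**Lemma 3.** *If $\Sigma\succeq\tau I$ and $\Sigma_*\succeq\tau I$ with $\tau>0$, then*
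$$\sum_i\Big[e_i-v_i^*+\frac{(v_i-v_i^*)^2}{v_i^*}\Big]\le\frac{4\max_i\Sigma_{ii}^2}{\tau}\,\mathrm{KL}(\Sigma_*\|\Sigma).$$

*Proof.* Let
$$M=(J-J_*)\Sigma_*(J-J_*)=J\Sigma_*J-2J+J_*\succeq0.$$
The $i$th summand equals $e_i-2v_i+v_i^2/v_i^*=v_i^2M_{ii}$. Since $v_i\le\Sigma_{ii}$, it suffices to show that $\operatorname{tr}M\le4\,\mathrm{KL}/\tau$.

Diagonalize $\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}=\sum_j\mu_ju_ju_j^\top$, and put $z_j=\Sigma^{-1/2}u_j$. Then
$$J=\sum_jz_jz_j^\top,\qquad J_*=\sum_j\mu_j^{-1}z_jz_j^\top,\qquad M=\sum_j\frac{(\mu_j-1)^2}{\mu_j}z_jz_j^\top .$$
The first two identities imply $|z_j|^2\le\min(1,\mu_j)/\tau$. Moreover,
$$\mu-1-\log\mu=\int_1^\mu\frac{t-1}t\,dt\ge\frac{(\mu-1)^2}{2\max(1,\mu)}.$$
Therefore
$$\operatorname{tr}M\le\frac1\tau\sum_j\frac{(\mu_j-1)^2}{\max(1,\mu_j)}\le\frac2\tau\sum_j(\mu_j-1-\log\mu_j)=\frac4\tau\,\mathrm{KL}(\Sigma_*\|\Sigma).\qquad∎$$

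## C Uniform Concentration over Kernels

All our metrics are determined by $\gamma$ and the four statistics
$$S_1=\tfrac1ny^\top Qy,\quad S_2=\tfrac1n\log\det(I+K),\quad S_3=R,\quad S_4=\mathbb E_Xv(X).$$
Write $S(k)$ for this vector.

Fix $k\in\mathcal K$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. Put $\phi_i=\phi(X_i)$, $T=\mathbb E\,\phi(X)\otimes\phi(X)$ and $A=I+\sum_i\phi_i\otimes\phi_i$. Then
$$\bar f=A^{-1}\sum_iY_i\phi_i,\qquad v(x)=1+\langle\phi(x),A^{-1}\phi(x)\rangle\in[1,1+B].$$
Since $\langle\bar f,A\bar f\rangle=\sum_iY_i\bar f(X_i)\le|y|\langle\bar f,A\bar f\rangle^{1/2}$, we have
$$\langle\bar f,A\bar f\rangle\le|y|^2,\qquad\sup_x|\bar f(x)|\le\sqrt B\,|y|.\tag{7}$$

A subscript "$-$" marks an object built from the first $n-1$ observations. Let $\Lambda\ge1$ be the least number with $nT\preceq\Lambda A_-$. Equivalently,
$$n\|g\|_2^2\le\Lambda\langle g,A_-g\rangle\quad\text{for all }g\in\mathcal H.\tag{8}$$

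**Lemma 4.** *For $t\ge1$, we have $\mathbb P(\Lambda>32Bt)\le ne^{-t}$.*

*Proof.* We use the following inequality of Hsu et al. (2012). Suppose that $W_i$ are iid centred symmetric matrices with $W_i\preceq bI$, $\sum_i\mathbb EW_i^2\preceq bI$ and $\operatorname{tr}\sum_i\mathbb EW_i^2\le bp$. Then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iW_i\Big)>\sqrt{2bt}+\frac{bt}3\Big)\le\frac{pt}{e^t-t-1}.$$

First let $\mathcal H$ be finite-dimensional. Put $N=n-1$, $\tau=16Bt$ and $\psi_i=(NT+\tau I)^{-1/2}\phi_i$. For $i\le N$, take $W_i=\mathbb E\,\psi_i\otimes\psi_i-\psi_i\otimes\psi_i$. Then $\|\psi_i\|^2\le b:=1/(16t)$, and
$$\sum_i\mathbb EW_i^2\preceq bNT(NT+\tau I)^{-1}.$$
The hypotheses therefore hold with $p=Nb$.

Outside an event of probability $N/(16(e^t-t-1))\le ne^{-t}$, we obtain $\sum_iW_i\preceq\frac12I$. This rearranges to
$$NT\preceq2\sum_{i<n}\phi_i\otimes\phi_i+\tau I\preceq\tau A_-,$$
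so $\Lambda\le2\tau$.

For general $\mathcal H$, project $\phi$ onto increasing finite-dimensional subspaces with dense union. The events on which (8) fails on these subspaces, with constant $32Bt$, are increasing. The bound thus passes to the limit. ∎

**Lemma 5 (One Kernel).** *Let $q=11(L+1)\log n$.*

*(a) For $k\in\mathcal K$, removing one observation changes $S_3$ and $S_4$ by $\tilde O(1/n)$ in $L^1$.*

*(b) For $k\in\mathcal K_L$ and each $j$, we have $\|S_j-\mathbb ES_j\|_{L^q}=\tilde O(n^{-1/2})$.*

*Proof.* Put $w=A_-^{-1}\phi_n$, $\sigma=v_-(X_n)$ and $r=Y_n-\bar f_-(X_n)$. Rank-one updating gives
$$A^{-1}=A_-^{-1}-\frac{w\otimes w}\sigma,\qquad\bar f=\bar f_-+\frac r\sigma w.\tag{9}$$
Define
$$u=nA_-^{-1}\,\mathbb E_{X,Y}\big[(Y-\bar f_-(X))\phi(X)\big]\in\mathcal H.$$
By (9) and the Schur complement formulas, adding the last observation changes $y^\top Qy$, $\log\det(I+K)$, $nS_3$ and $nS_4$ by
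$$D_1=\frac{r^2}\sigma,\quad D_2=\log\sigma,\quad D_3=-\frac{2r\,u(X_n)}\sigma+\frac{nr^2\|w\|_2^2}{\sigma^2},\quad D_4=-\frac{n\|w\|_2^2}\sigma .$$
Here the factor $n$ is held fixed. By (8), $n\|w\|_2^2\le\Lambda(\sigma-1)$. Hence, for each $j$,
$$|D_j|\le B+\Lambda+2\Lambda r^2+u(X_n)^2.\tag{10}$$

Combining (7) and (8) gives $\|\bar f_-\|_2^2\le\Lambda|y_-|^2/n$, so $R_-\le6+2\Lambda|y_-|^2/n$. Also,
$$\|u\|_2^2\le\frac\Lambda n\langle u,A_-u\rangle=\Lambda\,\mathbb E_{X,Y}\big[(Y-\bar f_-(X))u(X)\big]\le\Lambda R_-^{1/2}\|u\|_2 ,$$
so $\|u\|_2\le\Lambda R_-^{1/2}$. By Lemma 4 and the tail condition on $Y$, the variables $\Lambda$, $Y_n$, $\|\bar f_-\|_2$ and $\|u\|_2$ all have $L^{4q}$ norm $\tilde O(1)$.

The objects $\Lambda$, $\bar f_-$ and $u$ are independent of $(X_n,Y_n)$. Taking expectations in (10), first over that observation, proves (a).

If $k\in\mathcal K_L$, then $\bar f_-$ and $u$ are polynomials of degree at most $L$. Apply (3) conditionally on the first $n-1$ observations. Since $(4q)^L=\tilde O(1)$, the variables $r$ and $u(X_n)$ have $L^{4q}$ norm $\tilde O(1)$. By (10), $\|D_j\|_{L^q}=\tilde O(1)$.

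Now consider the Doob martingale of $nS_j$. Its $i$th difference $d_i$ is unchanged if we subtract from $nS_j$ any function of the other observations. By symmetry, $\|d_i\|_{L^q}\le2\|D_j\|_{L^q}$. The martingale inequality
$$\Big\|\sum_id_i\Big\|_{L^q}^2\le(q-1)\sum_i\|d_i\|_{L^q}^2$$
of Rio (2009) proves (b). ∎

**Lemma 6 (All Kernels).** *With probability at least $1-3n^{-10}$, we have $|y|^2\le8n$ and, simultaneously for every $k\in\mathcal K$,*
$$\big(sS_1(k),\ S_2(k)-\log s,\ S_3(k),\ S_4(k)/s\big)=\bar S(k')+\tilde O(n^{-1/2}).\tag{11}$$
*Here $s$ and $k'$ are given by (5), and $\bar S(k')$ is the expectation of $S$ at the fixed kernel $k'$.*

*Proof.* We begin with a deterministic estimate. Let $k,k'\in\mathcal K$ and $s\ge1$ be arbitrary, and suppose that:

- $(1+k(x,x))/s$ is within $n^{-8}$ of $1+k'(x,x)$;
- $|k/s-k'|\le n^{-8}$ at all pairs $(X_i,X_j)$ with $i\ne j$;
- the same bound holds at all pairs $(X_i,x)$, for $x$ outside a set of measure at most $2n^{-11}$.

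Then $\|(I+K)/s-(I+K')\|\le n^{-7}$. Thus $\|sQ-Q'\|\le2n^{-7}$, and the log-determinants of these two matrices differ by $O(n^{-6})$. Since $|k'_x|\le B\sqrt n\le n$, for $x$ outside the exceptional set we have
$$|\bar f(x)-\bar f'(x)|=O(n^{-6})|y|,\qquad|v(x)/s-v'(x)|=O(n^{-5}).$$
On the exceptional set, use (7) and $v,v'\le1+B$. It follows that the left side of (11) equals
$$S(k')+O(n^{-4})\,(1+|y|^2/n).\tag{12}$$

Rounding the coefficients down gives an $n^{-8}$-net of $\mathcal K_L$ in the supremum norm, with at most $n^{10(L+1)}$ elements. By Lemma 5(b) and Markov's inequality, each $S_j$ at each net point is within $\tilde O(n^{-1/2})$ of its mean, except with probability $e^{-q}$. The total failure probability is at most $n^{-10}$. Also, $\mathbb P(|y|^2>8n)\le2^ne^{-2n}\le n^{-10}$. Applying (12) with $s=1$, both pathwise and in expectation, extends the concentration bound to all of $\mathcal K_L$.

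By Lemma 2 and Markov's inequality, $\omega(G_{ij})\le n^{-8}$ for all $i\ne j$, except with probability $n^{-10}$. For any training set, the points $x$ with $\max_i\omega(X_i^\top x)>n^{-8}$ have measure at most $2n^{-11}$. For the truncation (5), the first condition above holds with no error, and $|k/s-k'|\le\omega$. Hence (12) applies to every $k\in\mathcal K$ and its truncation, which proves (11). ∎

## D Proofs of Main Results

### Proof of Theorem 2

Work on the event of Lemma 6. For every $\theta$, equation (11) gives
$$\begin{aligned}n^{-1}\mathcal F_n(\theta)&=\bar F(\theta')+(1+1/\gamma')\,\tilde O(n^{-1/2}),\\ R(\theta)&=\bar R(\theta')+\tilde O(n^{-1/2}),\\ V(\theta)&=\bar V(\theta')+\gamma'\,\tilde O(n^{-1/2}).\end{aligned}\tag{13}$$
The posterior mean of a fixed model is an isotropic linear rule, so $\bar R(\theta')\ge R_*$. This proves (b).

Next we bound the temperature. By Lemma 1 and $Q'_{ii}\ge1/(1+B)$,
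$$\bar S_1(k')=\tfrac1n\mathbb E\operatorname{tr}(Q'\Sigma_*)\ge\frac{\gamma_*}{1+B}\ge\frac2{B^2}.$$
Since $\bar S_2\ge0$, equation (11) shows that every model satisfies
$$\tfrac2n\mathcal F_n(\theta)\ge\frac1{B^2\gamma'}+\log\gamma' .$$
In particular, $\inf\mathcal F_n$ is finite. If $\Delta(\theta)\le1$, comparison with the model $(1,0)$ bounds the left side by $2+8+\log2\pi<12$. Using $\log\gamma'\ge-2/\sqrt{\gamma'}$, we conclude that
$$\gamma'\le e^{12},\qquad1/\gamma'=O(B^4).$$

For such models, (13) gives $n^{-1}\mathcal F_n(\theta)=\bar F(\theta')+\tilde O(n^{-1/2})$, and $\bar F(\theta')\ge F_*$. On the other hand, (6) and (13) give $n^{-1}\mathcal F_n(\theta_*)=F_*+\tilde O(n^{-1/2})$. This proves (a), and shows that
$$\bar F(\theta')-F_*=\Delta(\theta)+\tilde O(n^{-1/2})\quad\text{whenever }\Delta(\theta)\le1.\tag{14}$$

Finally, for a deterministic $\theta'$ with $\gamma'\le e^{12}$, apply Lemma 3 to $\Sigma_{\theta'}$ and $\Sigma_*$, with $\tau=\min(\gamma',\gamma_*)$. Its constant is at most $4\gamma'^2(1+B)^2/\tau=O(B^3)$. By Lemma 1 and exchangeability,
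$$\mathbb Ee_i=\bar R_-(\theta'),\qquad\mathbb Ev_i=\bar V_-(\theta'),\qquad\mathbb Ev_i^*=\bar R_-(\theta_*).$$
Take expectations, and use $v_i^*\le3$, Jensen's inequality and (4). This yields
$$\big[\bar R_-(\theta')-\bar R_-(\theta_*)\big]+\tfrac13\big[\bar V_-(\theta')-\bar R_-(\theta_*)\big]^2\le O(B^3)\big(\bar F(\theta')-F_*\big).\tag{15}$$
Both terms on the left are non-negative. By Lemma 5(a), each subscript can be removed at a cost of $\tilde O(1/n)$.

Since (15) compares deterministic functions, it may be evaluated at the truncation of a data-dependent model. Combining it with (13), (14) and $\bar R(\theta_*)=R_*$ proves (c), with right side $O(B^3)\Delta(\theta)+\tilde O(n^{-1/2})$. ∎

### Proof of Theorem 1

**The curves.** Given $U$, the pair $(X^{(d)},Y)$ satisfies the Assumption. Indeed, $X^{(d)}$ is uniform, and it is a function of $X$ and independent noise, so the mean conditional variance cannot decrease. Denote the associated quantities by $a_\ell(U)$, $R_*(U)$ and $F_*(U)$.

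Take $n+1$ observations, with label vector $y$, and let $G_d$ be the Gram matrix of the inputs $X_i^{(d)}$. By Lemma 1,
$$\Sigma_d^U:=\mathbb E[yy^\top\mid G_d,U]=(\mathbb EY^2)I+\sum_\ell a_\ell(U)(K_\ell-I).$$
The matrix $G_d$ is independent of $U$. Hence $\Sigma_d:=\mathbb E[yy^\top\mid G_d]$ is given by the same formula, with $\bar a_\ell=\mathbb Ea_\ell(U)$ in place of $a_\ell(U)$.

Writing $\Sigma_{[n]}$ for the leading $n\times n$ block, define
$$\Phi_R(\Sigma)=\frac1{n+1}\sum_i\frac1{(\Sigma^{-1})_{ii}},\qquad\Phi_F(\Sigma)=\frac1{2n}\log\det(2\pi e\Sigma_{[n]}).$$
Both are concave, the first because each summand is a minimum of linear functions. Set
$$\mathsf R(n,d)=\mathbb E\Phi_R(\Sigma_d),\qquad\mathsf F(n,d)=\mathbb E\Phi_F(\Sigma_d).$$

**Part (a).** Let $d<D$. By Haar invariance of $U$, the joint law of $y$ and $(X_i^{(d+1)})_i$ is unchanged by a common orthogonal transformation of these inputs. A Gram matrix determines a configuration up to such a transformation. Thus, given $(y,G_{d+1})$, the configuration is uniform on an orbit that depends only on $G_{d+1}$.

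Since $G_d$ is a function of that configuration, $y$ and $G_d$ are independent given $G_{d+1}$. Therefore
$$\Sigma_d=\mathbb E[\Sigma_{d+1}\mid G_d].$$
By Jensen's inequality, neither curve increases from $d$ to $d+1$.

Now let $d\ge D$. The matrix $G_{d+1}$ is a function of $G_d$, the norms $|Z_{i,1:d}|$ and the new coordinates $Z_{i,d+1}$. These norms and coordinates are independent of $(y,G_d)$. Indeed, given $U$, a Gaussian norm is independent of its direction, and $Y$ depends on $Z$ only through $X$, which $X^{(d)}$ determines. Hence $\Sigma_{d+1}=\mathbb E[\Sigma_d\mid G_{d+1}]$, and Jensen's inequality gives the opposite ordering.

For the dependence on $n$, note that the coefficients $\bar a_\ell$ do not depend on $n$. Let $\sigma_j^2$ be the predictive variance at a fresh input after $j$ training inputs, in the GP with covariance $\Sigma_d$. This sequence is non-increasing in $j$. The claim follows from
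$$\mathsf R(n,d)=\mathbb E\sigma_n^2,\qquad\mathsf F(n,d)=\frac1{2n}\sum_{j=0}^{n-1}\mathbb E\log(2\pi e\sigma_j^2).$$

**Part (b).** Apply the proof of Theorem 2 conditionally on $U$. It gives the assertion with $R_*(U)$ and $F_*(U)$ in place of the curves, and with error $\tilde O(n^{-1/2})$. If $d\ge D$, changing $U$ merely rotates $X^{(d)}$. Then $a_\ell(U)=\bar a_\ell$, and we are done.

Let $d<D$. On the convex set where $\Sigma\succeq(3/B)I$ and $\Sigma_{ii}\le3$, the gradients of $\Phi_R$ and $\Phi_F$ have operator norm at most $B^2/(n+1)$. For $\Phi_R$, this follows from
$$\nabla\Phi_R=(n+1)^{-1}J\operatorname{diag}(J_{ii}^{-2})J,\qquad J=\Sigma^{-1}.$$
The nuclear norm of $K_\ell-I$ is at most $2(n+1)$. For $\ell>L$, its expectation is at most $2(n+1)n^{-19}$, by Lemma 2. Since $R_*(U)$ and $F_*(U)$ are the conditional means of $\Phi_R(\Sigma_d^U)$ and $\Phi_F(\Sigma_d^U)$,
$$|R_*(U)-\mathsf R|+|F_*(U)-\mathsf F|\le O(B^2)\Big(\sum_{\ell\le L}|a_\ell(U)-\bar a_\ell|+n^{-19}\Big).\tag{16}$$

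It remains to show that $a_\ell(U)$ concentrates for $\ell\le L$. Put $\zeta=(\chi UX)_{1:d}$. Then
$$a_\ell(U)^{1/2}=\sup_H\mathbb E[YH(\zeta)\mid U],$$
where $H(z)=h(z/|z|)$ and $h$ ranges over the harmonics of degree $\ell$ with unit norm. Under the standard Gaussian law,
$$\mathbb E|\nabla H|^2=\ell(\ell+d-2)\,\mathbb E|\zeta|^{-2}=\frac{\ell(\ell+d-2)}{d-2}\le2L.$$

Fix $U$ and $U'$, let $\delta=\|U-U'\|$, and define $\zeta'$ from $U'$ with the same $\chi X$. Every unit vector $b\in\mathbb R^d$ satisfies $b^\top\mathbb E[\zeta\zeta'^\top]b\ge1-\delta^2/2$. So the singular values $s_j\in[0,1]$ of this cross-covariance are at least $1-\delta^2/2$.

Separate orthogonal transformations of $\zeta$ and $\zeta'$ do not change the two suprema. We may therefore assume that the cross-covariance is $\operatorname{diag}(s_j)$. Expanding $H$ in orthonormal Hermite polynomials, with coefficients $H_\alpha$, gives
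$$\mathbb E(H(\zeta)-H(\zeta'))^2=2\sum_\alpha H_\alpha^2\Big(1-\prod_js_j^{\alpha_j}\Big)\le\delta^2\sum_\alpha|\alpha|H_\alpha^2=\delta^2\,\mathbb E|\nabla H|^2 .$$
By Cauchy–Schwarz and $a_\ell\le3$, the function $a_\ell$ is $O(\sqrt L)$-Lipschitz in the operator norm, and hence in the Frobenius norm.

Flipping the sign of a row of $U$ leaves $a_\ell$ unchanged, so we may take $U$ Haar on $SO(D)$. A $1$-Lipschitz function on $SO(D)$ deviates from its mean by more than $t$ with probability at most $2e^{-(D-2)t^2/24}$ (Meckes, 2019, Theorem 5.17). Thus, with probability at least $1-n^{-10}$,
$$\sum_{\ell\le L}|a_\ell(U)-\bar a_\ell|=O\Big(L^{3/2}\sqrt{\frac{\log n}D}\Big)=O\Big(\frac{\log^2n}{\sqrt D}\Big).$$
Substituting in (16) completes the proof. For the squared bound on $V$, we also use $|R_*(U)-\mathsf R|\le3$. ∎

### Proof of Proposition 2

Equation (2) is equivalent to $\Psi(\rho)=1$, where
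$$\Psi(\rho)=\frac{\gamma_*}\rho+\sum_\ell\frac{a_\ell N_\ell}{na_\ell+N_\ell\rho}.$$
This function is strictly decreasing, so the root is unique. It lies in $[\gamma_*,3]$, and $\Psi'\le-\gamma_*/9$ on that interval.

Use the notation of Appendix C for the model $\theta_*'=(\gamma',k')$, whose coefficients are $c_\ell=a_\ell/\gamma'$ for $\ell\le L$. Let $\nu=\mathbb E\sigma$ and $\rho'=\gamma'\nu\in[\gamma_*,3]$. By (6), (15) and Lemma 5(a), $\rho'=R_*+\tilde O(n^{-1/2})$.

The derivative of $\phi$ along a unit tangent vector has squared norm $\sum_\ell c_\ell P_\ell'(1)\le2BL$, since $P_\ell'(1)=\ell(\ell+d-2)/(d-1)$. Hence $|\nabla v_-|^2\le8B^2L$. The spherical Poincaré inequality $\operatorname{Var}g\le\mathbb E|\nabla g|^2/(d-1)$ and Lemmas 4 and 5 give
$$\eta:=\mathbb E|\sigma-\nu|+\mathbb E\Lambda/n=O\big(B\sqrt{L/d}\big)+\tilde O(n^{-1/2}).$$

For $c_\ell>0$, let $\Pi_\ell$ be the projection of $\mathcal H$ onto degree $\ell$, on which $T$ acts as $c_\ell/N_\ell$. Put $t_\ell=\mathbb E\operatorname{tr}(\Pi_\ell TA_-^{-1})$, so that $\nu=1+\sum_\ell t_\ell$. Taking expectations in $N_\ell=\operatorname{tr}(\Pi_\ell A^{-1}A)$, and using $A^{-1}\phi_n=w/\sigma$, gives
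$$N_\ell=\mathbb E\operatorname{tr}(\Pi_\ell A^{-1})+n\,\mathbb E\frac{\langle\Pi_\ell\phi_n,w\rangle}\sigma=\frac{N_\ell}{c_\ell}\big(t_\ell+O(\eta)\big)+n\Big(\frac{t_\ell}\nu+O(B\eta)\Big).$$
The first error comes from (8) and (9). For the second, note that $\langle\Pi_\ell\phi_n,w\rangle$ has mean $t_\ell$ and modulus at most $B$. Solving for $t_\ell$,
$$\gamma't_\ell=\frac{a_\ell N_\ell\rho'}{na_\ell+N_\ell\rho'}+O(B^2\eta).$$

For $\ell>L$, Lemma 2 gives $1/N_\ell=\mathbb EP_\ell(X^\top x)^2\le2n^{-20}$. For these degrees, the fraction above equals $a_\ell(1+O(n^{-18}))$. Since $\gamma'=\gamma_*+\sum_{\ell>L}a_\ell$, summing over $\ell$ yields $\rho'=\rho'\Psi(\rho')+O(LB^2\eta)$. The bound on $\Psi'$ now gives $|\rho'-\rho|=O(LB^4\eta)$, as required. ∎

### Proof of Proposition 1

(a) Put $\alpha=2e^{-2}$, $\beta=1-3e^{-2}>0$ and $\psi(s)=s^{-1}+\log s-1\ge0$. By the kernel approximation of El Karoui (2010), as in Proposition 2 of Hodgkinson et al. (2023),
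$$\lim n^{-1}\mathbb E\mathcal F_n=\tfrac12\log(2\pi e)+\tfrac12\int\psi\Big(\gamma+\frac{\alpha t+\beta}\lambda\Big)\,\mu_c(dt).$$
Here $\mu_c$ is the Marchenko–Pastur law with mean $1$, variance $1/c$, and mass $(1-c)_+$ at zero.

The function $\psi$ vanishes only at $1$, so the integral is positive. It is continuous in $\lambda$, diverges as $\lambda\to0$, and tends to $\psi(\gamma)>0$ as $\lambda\to\infty$. Its infimum is therefore positive.

As $c\to\infty$, choose $\lambda=(\alpha+\beta)/(1-\gamma)$. Since $\psi(s)\le(s-1)^2/\gamma$ for $s\ge\gamma$, the integral is at most $\alpha^2/(\lambda^2\gamma c)\to0$. As $c\to0$, choose $\lambda=\beta/(1-\gamma)$. Since $\psi(s)\le\log s$ for $s\ge1$, Jensen's inequality bounds the integral by $c\log(1+\alpha/(\lambda c))\to0$.

(b) On the circle, $P_\ell(\cos t)=\cos\ell t$. The input angles and $\pi$ are almost surely rationally independent. By Kronecker's approximation theorem, $K_\ell\to yy^\top$ along some sequence of degrees. Taking $k=BP_\ell$ and $\gamma=1/(1+nB)$ gives
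$$n^{-1}\inf\mathcal F_n\le-\tfrac12\log n+O(1).$$
Every model satisfies $n^{-1}\mathcal F_n\ge\frac12\log\gamma$. Hence $\hat\gamma=O(1/n)$ and $V(\hat\theta)\le(1+B)\hat\gamma=O(1/n)$, with constants depending on $B$. A fresh label is independent of the prediction, so $R(\hat\theta)\ge1$. ∎
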